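# The Price of Hiding One's Arms in Cooperative Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much reward cooperative learners must give up to keep their arms secret from each other. In the cooperative contextual bandits of Tekin and van der Schaar, a learner may pass an instance to another learner whose arms are private. We require that the interaction reveal nothing about those arms beyond the best expected reward they offer in each context. For $\alpha$-Hölder rewards on a $D$-dimensional context space, the centralized regret is of order $T^{1-\gamma}$, where $\gamma=\alpha/(2\alpha+D)$. We prove that with secret arms the minimax regret is $\tilde\Theta(T^{1-2\gamma^2})$ if rewards can be stored and handed over later. If each reward must be handed over at once or lost, it is $\tilde\Theta(\min\{T,\,T^{1-2\gamma^2}+T^{1/(4\gamma)}\})$. Lipschitz rewards thus give regret $T^{7/9}$ in one dimension, and linear regret in two or more dimensions without storage. The lower bounds allow unlimited communication and hold even if the only secret is whether a learner has one arm or two. We also obtain the optimal dependence on the permitted leakage.

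## I. Introduction

In this paper we study online learning by several learners who help each other but do not want to disclose their methods. Instances arrive to each learner together with a context. The learner can process an instance with one of its own arms, or call another learner, who selects an arm and passes back the reward. Tekin and van der Schaar [1] introduced this model under the constraint that each learner's set of arms is private. They proved regret $\tilde O(T^{(2\alpha+D)/(3\alpha+D)})$. They asked for lower bounds, and whether informational asymmetry makes the time order of the regret worse than in the centralized problem.

The algorithms of [1] respect the constraint in the sense that arms are never announced. This does not prevent them from being inferred. A caller has to learn something about a learner's *value function*, the expected reward of its best arm in each context, since the benchmark is defined by it. We ask that the caller learn nothing else. An algorithm has *leakage* at most $\delta$ if any two arm sets with the same value function produce interactions within total variation distance $\delta$.

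Under this reading of the constraint we answer both questions. Let $\gamma=\alpha/(2\alpha+D)$. Up to logarithmic factors, the minimax regret is

$$
T^{1-2\gamma^2}\delta^{-2\gamma}\qquad\text{or}\qquad \min\left\{T,\;T^{1-2\gamma^2}\delta^{-2\gamma}+T^{1/(4\gamma)}\delta^{-D/(2\alpha)}\right\},
$$

according to whether rewards can or cannot be stored. Both rates exceed the centralized rate by a power of $T$. They also exceed the bound of [1], so every algorithm that attains that bound has leakage tending to one.

The two terms have different causes. A learner cannot distinguish a slightly higher value function from one whose arms are nearly tied. Secrecy therefore forces it to be insensitive to small changes in its value, and this limits how accurately others can decide when to call it. In addition, rewards that are passed on directly carry small variations of the arms, which a caller can detect long before their owner can estimate them.

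**Example 1.** A retailer shows a partner's products to its visitors, and the partner collects the proceeds. The partner wants to hide how many sales strategies it is testing. Proceeds can be held and paid later, so the first rate applies.

**Example 2.** A wireless node asks a relay to forward its packets. The relay wants to hide its transmission schemes. It can drop a packet, but it cannot save a successful transmission for a later packet, so the second rate applies.

Section II reviews related work, and Section III defines regret and leakage. Section IV presents and analyzes an algorithm that conceals the arms. Section V proves matching lower bounds. Section VI discusses the results, and Section VII concludes.

## II. Related Work

Centralized contextual bandits with Hölder rewards have minimax regret $\tilde\Theta(T^{1-\gamma})$ [2], [3]. Selecting among algorithms that are themselves learning is studied in [4]–[6]. In particular, Kao, Wei and Subramanian [5] show that without contexts, a leader who does not observe the follower's arm nearly attains the centralized regret. These works do not restrict what can be inferred about the arms. Table I compares our exponents with the earlier ones.

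**Table I. Exponent of $T$ in the regret, for fixed $\delta<1$**

| | General | $\alpha=1$, $D=1$ | $\alpha=2/3$, $D=1$ | $\alpha=1$, $D=2$ |
|---|---|---|---|---|
| Centralized, tight [2], [3] | $1-\gamma$ | 2/3 | 5/7 | 3/4 |
| Upper bound of [1] | $1/(1+\gamma)$ | 3/4 | 7/9 | 4/5 |
| Secret arms with storage, tight | $1-2\gamma^2$ | 7/9 | 41/49 | 7/8 |
| Secret arms without storage, tight | $\min\{1,\max\{1-2\gamma^2,\frac1{4\gamma}\}\}$ | 7/9 | 7/8 | 1 |

Our definition is a statistical version of the *functional privacy* of Feigenbaum et al. [7], which asks that an approximation reveal no more than the exact answer. Masking an approximation error with noise also comes from there. Differentially private bandits [8], [9] protect individual observations rather than the distributions that generate them. Replicability [10], [11] compares two runs on the same distribution, and a square-root overhead in the number of released quantities appears there, as it does here.

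Our proofs use several known ideas. The algorithm combines adaptive partitioning [1], [2] with arm elimination [3] and Huber's estimator [12], whose relative error has a known law. The lower bounds use the tracing statistic of Dwork et al. [13], and moment matching as in the estimation of nonsmooth functionals [14], [15]. Placing the matched distributions on perfect squares follows Špalek [16].

## III. Problem Formulation

The learners form a set $\mathcal M=\{1,\dots,M\}$, with $M\ge2$. Learner $j$ has a nonempty set $\mathcal F_j$ of at most $F_{\max}$ arms, where $F_{\max}\ge2$. The context space is $\mathcal X=[0,1]^D$, with the maximum norm. Arm $f$ produces a Bernoulli reward with unknown mean $\pi_f(x)$ in context $x$.

**Assumption 1.** There are $L>0$ and $\alpha\in(0,1]$ such that every arm satisfies $\pi_f(x)\in[1/4,3/4]$ and $|\pi_f(x)-\pi_f(x')|\le L\|x-x'\|^\alpha$.

We call such arm sets *admissible*. Note that $\gamma\le1/3$. The parameters $M,F_{\max},D,L,\alpha$ and the horizon $T$ are known. Our asymptotic notation treats the first five as constants, and tildes hide powers of $\log T$.

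In slot $t=1,\dots,T$, the following happens.

1. Each learner $i$ receives at most one context $x_i(t)$. The arrival sequence is arbitrary.
2. It calls a learner $a_i(t)\in\mathcal M$, possibly itself, and pays a known cost $d^i_{a_i(t)}\in[0,1]$.
3. The called learner selects one of its arms and observes its reward $r$.
4. The called learner delivers $y_i(t)\in\{0,1\}$ to learner $i$.

The learners may also exchange arbitrary messages. All of a learner's own arms have the same cost, so the benchmark below depends only on value functions.

We consider two rules for step 4. Under **direct delivery**, $y_i(t)\le r$, so a reward is passed on or discarded. The model of [1] is the case in which nothing is discarded. Under **pooled delivery**, the total delivered to a caller may never exceed the total earned so far on its calls. Direct delivery is a special case of pooled delivery.

### A. The Benchmark and the Regret

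The value function of learner $j$ is $v_j(x)=\max_{f\in\mathcal F_j}\pi_f(x)$. As in [1], we compare learner $i$ with the best choice under complete knowledge:

$$
R_i(T)=\mathrm E\sum_t\Big[\max_{j\in\mathcal M}\big(v_j(x_i(t))-d^i_j\big)-\big(y_i(t)-d^i_{a_i(t)}\big)\Big].
$$

The sum is over the slots in which $i$ has an arrival.

### B. The Leakage of Learning

The *transcript* of learner $j$ records everything that passes between $j$ and the others: calls with their times and contexts, delivered rewards, and messages.

**Definition 1.** An algorithm has leakage at most $\delta$ if the following holds for every learner $j$ who runs it, every arrival sequence, and every behavior of the other learners. For any two admissible arm sets of $j$ with the same value function, the laws of the transcript of $j$ are within total variation distance $\delta$.

Let $R^{\rm dir}(T,\delta)$ and $R^{\rm pool}(T,\delta)$ be the smallest worst-case values of $\max_iR_i(T)$ among such algorithms, under the two delivery rules. The worst case is over admissible arm sets, costs and arrivals.

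## IV. An Arm-Concealing Context Zooming Algorithm

Our algorithm is called *Arm-Concealing Zooming* (ACZ). It sets a target reward rate in each region of the context space. The target is slightly below the value function and is noisy enough to hide the estimation error. The algorithm then delivers a stream whose law depends only on the target.

### A. The ACZ Algorithm

ACZ has a cooperation part and a maximization part. In the cooperation part, learner $j$ runs $M$ independent *servers*, one for each caller, including itself. We describe one server and write $v=v_j$.

We may assume that $L\ge1$. A level $l$ cube is a dyadic cube of edge length $2^{-l}$. Define

$$
\delta_0=\frac{\delta}{M},\qquad \Lambda=2\log\frac{40F_{\max}T^2}{\delta_0},\qquad a=\frac{\delta_0}{16\sqrt T},
$$

$$
\eta_l=L2^{-\alpha l},\qquad \epsilon_l=\frac{\delta_0\,\eta_l\,2^{-Dl/2}}{8(l+1)\sqrt\Lambda},\qquad n_l=\left\lceil\frac{F_{\max}^2\Lambda}{\epsilon_l^2}\right\rceil .
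$$

The *sites* are the cubes of the smallest level $l$ with $\eta_l\le a$. The server replaces each context $x$ by the center $\bar x$ of its site. The *probes* of a level $l$ cube are its subcubes of the smallest level $l'$ with $\eta_{l'}\le\epsilon_l$.

The server keeps a partition of $\mathcal X$ into active cubes. Each active cube $p$ has a set $\mathcal F_p$ of surviving arms and a target $\tau_p$. Initially $\mathcal X$ is active, all arms survive, and the target is $1/4$.

> **Cooperation part.** On a call with $\bar x$ in the active level $l$ cube $p$:
>
> 1. Select an arm uniformly from $\mathcal F_p$ and observe its reward $r$.
> 2. Deliver $y$ by the appropriate rule below.
> 3. If the probe containing $\bar x$ has now received $n_l$ calls since $p$ became active, *split* $p$:
>    - Let $x_p$ be the center of that probe. For $f\in\mathcal F_p$, let $\hat\pi_f$ be $|\mathcal F_p|/n_l$ times the total reward of $f$ on those calls. Let $\hat v=\max_f\hat\pi_f$.
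>    - Draw $\xi\sim\mathcal N(0,\eta_l^2/(2\Lambda))$.
>    - Replace $p$ by its $2^D$ children. Give each the arms with $\hat\pi_f\ge\hat v-4\eta_l$, and the target $\hat v+\xi-7\eta_l$ clipped to $[1/4,3/4]$.

**Pooled delivery.** On its first $\lceil10\sqrt{T\Lambda}\rceil$ calls the server delivers $0$. Afterwards it delivers a fresh Bernoulli$(\tau_p)$ variable if its pool of undelivered rewards is nonempty, and $0$ otherwise.

**Direct delivery.** A *channel* is a pair $(p,\bar x)$ of an active cube and a site center in it. Let $k=\lceil6\Lambda\rceil$. Each channel is operated separately, in two phases.

- *Calibration.* On its first $8k$ calls the channel delivers $0$, and attaches an independent exponential variable of mean one to each call. Let $G$ be $1/k$ times the sum of these variables up to and including the $k$th call with $r=1$. If there is no such call, let $G=0$.
- *Regulation.* On the $s$th later call, the channel delivers $r$ with probability $\min\{1,Gc_s\}$, and $0$ otherwise. If $Y_s$ is the total of the first $s$ such deliveries, then

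$$
c_{s}=\frac{\tau_p}{\bar w_{s-1}},\qquad \bar w_0=2,\qquad \bar w_s=\min\left\{2,\ \frac{Y_s+\sqrt{s\Lambda}}{c_1+\dots+c_s}\right\}.
$$

Multiplying by $G$ replaces the secret success probability by a random number with a known law. The factors $c_s$ then remove the effect of that random number, using only rewards the caller has already seen.

To each call served at level $l$ we attach an *allowance* $u=20\eta_l+2a+u'$. Under pooled delivery, $u'=1$ on the first $\lceil10\sqrt{T\Lambda}\rceil$ calls and $u'=0$ afterwards. Under direct delivery, $u'=6\sqrt{k/n}$ on the $n$th call of a channel. The partition and all counters depend only on the contexts sent, so the caller can compute $u$.

> **Maximization part.** Learner $i$ divides $\mathcal X$ into $\lceil T^{1/(2\alpha+D)}\rceil^D$ equal cubes. Suppose that it has called $j$ on $n$ earlier contexts in the current cube. The index of $j$ is the average of $y+u$ over those calls, plus $\sqrt{\Lambda/n}-d^i_j$. The index is infinite if $n=0$. Learner $i$ calls a learner with the largest index.

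### B. Analysis of the Leakage and Regret of ACZ

Fix one server and any caller who adaptively sends it at most $T$ contexts. We first consider the *rounded model*, in which rewards have means $\pi_f(\bar x)$ instead of $\pi_f(x)$.

The two means differ by at most $a$. The likelihood ratio of the true model to the rounded model therefore has second moment at most $(1+16a^2/3)^T\le e^{\delta_0^2/48}$. By the Cauchy–Schwarz inequality,

$$
\mathrm{TV}(\mathrm P_{\rm true},\mathrm P_{\rm round})\le\delta_0/8,\qquad \mathrm P_{\rm true}(E)\le\sqrt{2\,\mathrm P_{\rm round}(E)}\quad\text{for every event }E. \tag{1}
$$

In the rounded model, every call of a channel $(p,\bar x)$ has the same conditional success probability

$$
\mu=\frac1{|\mathcal F_p|}\sum_{f\in\mathcal F_p}\pi_f(\bar x)\ge\frac14 .
$$

Extend the calibration trials to an infinite independent sequence. Let $w$ be $\mu$ times the value of $G$ computed from that sequence. A geometric sum of exponential variables is exponential, so, as in [12],

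$$
w\text{ is distributed as the average of }k\text{ independent exponential variables of mean one, whatever }\mu\text{ is.} \tag{2}
$$

Let $\mathcal G$ be the event that the following statements hold, with conditional means computed in the rounded model.

- **(a)** At every split, $|\xi|\le\eta_l$, and $|\hat\pi_f-\pi_f(x_p)|\le2\epsilon_l$ for all $f\in\mathcal F_p$.
- **(b)** Under direct delivery, every completed calibration contains $k$ successes and has $w\in[1/2,2]$. Every $Y_s$ is within $\sqrt{s\Lambda}$ of the sum of the conditional means of its terms.
- **(c)** Under pooled delivery, the pool is always at least the sum of the conditional means of its increments, minus $\sqrt{2T\Lambda}$.

**Lemma 1.** $\mathrm P_{\rm round}(\mathcal G^c)\le(\delta_0/(16T))^2$ and $\mathrm P_{\rm true}(\mathcal G^c)\le\delta_0/T$.

*Proof.* At most $T$ pairs of a cube and a probe are used, and at most $T$ channels. We number them in order of first use.

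The estimate $\hat\pi_f$ averages $n_l$ terms in $[0,F_{\max}]$ whose conditional means are within $\epsilon_l$ of $\pi_f(x_p)$. By the Azuma–Hoeffding inequality, it violates (a) with probability at most $2e^{-2\Lambda}$. The same bound applies to each $Y_s$ in (b). The maximal form of that inequality bounds the probability that (c) fails by $e^{-\Lambda}$. Also $\mathrm P(|\xi|>\eta_l)\le2e^{-\Lambda}$.

By Chernoff bounds, $8k$ trials contain fewer than $k$ successes with probability at most $e^{-k/4}$, and $\mathrm P(w\notin[1/2,2])\le2e^{-k/6}$. The union bound gives $6F_{\max}Te^{-\Lambda}\le(\delta_0/(16T))^2$. The second claim follows from (1). ∎

The next lemma shows that the targets are attainable and close to the value function.

**Lemma 2.** On $\mathcal G$, for every active level $l$ cube $p$ and every $x\in p$:

1. $\mathcal F_p$ contains every arm that is optimal at $x$.
2. $\pi_f(x)\ge\tau_p$ for all $f\in\mathcal F_p$.
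3. $\tau_p\ge v(x)-20\eta_l$.

Moreover, $|\hat v-v(x_p)|\le2\epsilon_l$ when $p$ is split.

*Proof.* Claims 1–3 hold for $\mathcal X$. Suppose that they hold for $p$, and that $p$ is split. Claim 1 and (a) give $|\hat v-v(x_p)|\le2\epsilon_l\le\eta_l$. Both $v$ and the arm means vary by at most $\eta_l$ on $p$.

An arm that is optimal at $x\in p$ has $\hat\pi_f\ge v(x)-2\eta_l\ge\hat v-4\eta_l$, so it survives. A surviving arm has $\pi_f(x)\ge\hat v-6\eta_l$. Before clipping, the new target lies in $[\hat v-8\eta_l,\hat v-6\eta_l]$. It is thus at most $\pi_f(x)$ and at least $v(x)-10\eta_l\ge v(x)-20\eta_{l+1}$. Clipping preserves both inequalities. ∎

**Lemma 3.** On $\mathcal G$, the pool is never empty after the initial calls, and $Gc_s\le1$ in every regulation step. In the true model, the conditional mean of each delivery is within $u$ of $v(x)$ on $\mathcal G$.

*Proof.* We first compute in the rounded model.

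Under pooled delivery, the increments of the pool have conditional mean at least $1/4$ on the initial calls. Afterwards their conditional mean is at least $\mu-\tau_p\ge0$. By (c), the pool then stays above $(2.5-\sqrt2)\sqrt{T\Lambda}\ge1$, and each delivery has mean $\tau_p$.

Under direct delivery, $w=\mu G$ by (b). We show by induction that $\bar w_s\ge w$, which holds for $s=0$. If $\bar w_{s-1}\ge w$, then $wc_s\le\tau_p\le\mu$. Hence $Gc_s\le1$, and the $s$th delivery has mean $wc_s$. Now (b) gives

$$
|Y_s-w(c_1+\dots+c_s)|\le\sqrt{s\Lambda},
$$

so $\bar w_s\ge w$. Every $c_s$ is at least $\tau_p/2$, so the same inequality gives $\bar w_s-w\le4\sqrt{\Lambda/s}/\tau_p$. Therefore

$$
0\le\tau_p-wc_{s+1}=\tau_p\frac{\bar w_s-w}{\bar w_s}\le8\sqrt{\Lambda/s}.
$$

This is call number $n=8k+s+1$ of the channel. If $n>32k$, then $s\ge n/2$ and the last expression is at most $6\sqrt{k/n}$. If $n\le32k$, then $u'\ge1$.

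In both cases the mean delivery lies in $[\tau_p-u',\tau_p]$. By Lemma 2, it is within $20\eta_l+u'$ of $v(\bar x)$. Undoing the rounding changes the mean and the value by at most $a$ each. ∎

**Lemma 4.** There is a simulator that is given only the function $v$, and whose interaction with any caller is within total variation distance $\delta_0/2$ of the server's.

*Proof.* The simulator has no arms. It keeps the same partition and counters as the server, and delivers $0$ on the same initial calls. At a split it uses $v(x_p)+\xi$ in place of $\hat v+\xi$.

Under pooled delivery, it delivers Bernoulli$(\tau_p)$ variables. Under direct delivery, it draws $w$ from the law in (2) at the first call of each channel. It then delivers Bernoulli$(\min\{1,wc_s\})$ variables in the regulation phase.

Consider the server in the rounded model. We may draw each channel's infinite sequence of calibration trials at its first call, since this does not change the law of the process. Define a *repaired server* by two changes:

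- Before $\xi$ is added, $\hat v$ is clipped to within $2\epsilon_l$ of $v(x_p)$.
- If the pool is empty after the initial calls, or a calibration has failed, or $Gc_s>1$, the delivery is drawn as in the simulator.

By Lemmas 2 and 3, the server and the repaired server coincide on $\mathcal G$.

Extend the record of the interaction by appending $w$ at the first call of each channel, and the noisy value at each split. For the repaired server, condition on its entire past, including the hidden rewards. By (2), a new $w$ has the simulator's law. A new context or delivery also has the simulator's law given the extended record. A new noisy value is Gaussian with the simulator's variance, and its mean is within $2\epsilon_l$ of the simulator's.

Each of the $2^{Dl}$ level $l$ cubes is split at most once. By the chain rule and convexity, the Kullback–Leibler divergence of the extended record from the simulator's is at most

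$$
\sum_{l\ge0}2^{Dl}\,\frac{4\Lambda\epsilon_l^2}{\eta_l^2}=\sum_{l\ge0}\frac{\delta_0^2}{16(l+1)^2}\le\frac{\delta_0^2}{8}.
$$

Pinsker's inequality gives distance at most $\delta_0/4$. Adding the errors from (1) and Lemma 1 completes the proof. ∎

We can now bound the leakage and the regret of the whole system.

**Theorem 1.** Let $1/T\le\delta<1$. ACZ has leakage at most $\delta$. If all learners run ACZ, then for every learner $i$ and every arrival sequence,

$$
R_i(T)=\begin{cases}\tilde O\big(T^{1-2\gamma^2}\delta^{-2\gamma}\big)&\text{under pooled delivery,}\\[2pt] \tilde O\big(T^{1-2\gamma^2}\delta^{-2\gamma}+T^{1/(4\gamma)}\delta^{-D/(2\alpha)}\big)&\text{under direct delivery.}\end{cases}
$$

*Proof.* *Leakage.* Learner $j$ accesses its arms only through its $M$ servers, and the servers share no data. Replace them by simulators one at a time, regarding the rest of the system as the caller. By Lemma 4, the transcript moves by at most $\delta/2$, to a law that depends on the arms only through $v_j$. The triangle inequality gives leakage at most $\delta$.

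*Sum of the allowances.* Since $n_l\ge\eta_l^{-2}$, only $O(\log T)$ levels occur. The level $l$ cubes have $O(\epsilon_l^{-D/\alpha})$ probes in total, and each probe receives at most $n_l$ calls at that level. Also $\epsilon_l=\tilde\Theta(\delta\eta_l^{1/(2\gamma)})$. The number of calls that a server handles at level $l$ is therefore

$$
\tilde O\big(\epsilon_l^{-1/\gamma}\big)=\tilde O\big(\delta^{-1/\gamma}\eta_l^{-1/(2\gamma^2)}\big).
$$

We use this bound for the levels with $\eta_l>T^{-2\gamma^2}\delta^{-2\gamma}$, and the bound $T$ for all other levels together. The terms $20\eta_l$ then sum to $\tilde O(T^{1-2\gamma^2}\delta^{-2\gamma})$. The terms $2a$ sum to at most $\sqrt T$.

Under pooled delivery, the terms $u'$ sum to $\tilde O(\sqrt T)$. Under direct delivery, each site center belongs to one cube per level, so there are $K=\tilde O((\sqrt T/\delta)^{D/\alpha})$ channels. By the Cauchy–Schwarz inequality, the terms $u'$ sum to at most

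$$
12\sqrt{kKT}=\tilde O\big(T^{1/(4\gamma)}\delta^{-D/(2\alpha)}\big).
$$

*Regret.* By Lemma 1 and the Azuma–Hoeffding inequality, the following holds with probability at least $1-2/T$. The event $\mathcal G$ occurs for all servers that $i$ calls, and every average of $n$ deliveries in an index is within $\sqrt{\Lambda/n}$ of the average of their conditional means.

On this event, by Lemma 3, a finite index of $j$ at context $x$ lies between

$$
v_j(x)-d^i_j-LT^{-\gamma}\qquad\text{and}\qquad v_j(x)-d^i_j+LT^{-\gamma}+2\bar u+2\sqrt{\Lambda/n},
$$

where $\bar u$ is the average allowance in that index. A call with $n\ge1$ thus has conditional expected regret at most

$$
2LT^{-\gamma}+2\sqrt{\Lambda/n}+2\bar u+u .
$$

There are $O(T^{1-2\gamma})$ pairs of a cube and a learner. Hence the first two terms, together with the calls that have $n=0$, contribute $\tilde O(T^{1-\gamma})$. Finally, $\sum_t\bar u\le(1+\log T)\sum_tu$. Since $\gamma>2\gamma^2$, the result follows. ∎

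## V. Lower Bounds for Every Algorithm

In this section we fix constants $0<b<\gamma$ and $\bar\delta<1$, and assume that

$$
T^{-b}\le\delta\le\bar\delta. \tag{3}
$$

Contexts arrive only to learner 1. Every learner except learner 2 has one arm with mean $1/2$ everywhere. All learners follow the prescribed algorithm, and "transcript" means the transcript of learner 2. The symbols for the parameters of ACZ are no longer needed, and we reuse some of them.

### A. Two Preliminary Lemmas

The first lemma says that a transcript correlated with many hidden signs reveals their presence.

**Lemma 5.** Let $\zeta$ be uniform on $\{\pm1\}^N$, and let $\sigma\in\{\pm1\}^N$ be a function of the transcript. Suppose that, given a $\sigma$-field $\mathcal H$ that determines the transcript, the $\zeta_c$ are independent with means $\beta_c$. Put $Z=N^{-1/2}\sum_c\beta_c\sigma_c$. Let $\Delta$ be the total variation distance from the law of $(\zeta,\text{transcript})$ to any law under which $\zeta$ is uniform and independent of the transcript. Then:

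1. $\Delta\ge\mathrm P(Z\ge2t)-2/t^2$ for every $t>0$.
2. If $\mathrm EZ\ge0$, then $2\Delta\ge\frac12\mathrm EZ-8\,\mathrm E\sum_c\beta_c^2$.

*Proof.* Let $X=N^{-1/2}\sum_c\zeta_c\sigma_c$. Under independence, $X$ is symmetric with variance one. Under the given law and conditionally on $\mathcal H$, it has mean $Z$ and variance at most one. Claim 1 follows by applying Chebyshev's inequality to the event $X\ge t$ under both laws.

For claim 2, let $\theta=N^{-1/2}$, $x_c=\beta_c\sigma_c\tan\theta$ and $B=\sum_c\beta_c^2$. Then

$$
\mathrm E[e^{\mathrm iX}\mid\mathcal H]=\cos^N\!\theta\,\prod_c(1+\mathrm ix_c),\qquad \sum_c|x_c|\le2\sqrt B .
$$

If $B\le1/4$, the product differs from $1+\mathrm i\sum_cx_c$ by at most $4B$. If $B>1/4$, then $|\sin X|$ and $\sum_c|x_c|$ are both at most $4B$. In either case,

$$
\mathrm E[\sin X\mid\mathcal H]\ge\big(\sqrt N\tan\theta\,\cos^N\!\theta\big)Z-8B .
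$$

The factor in parentheses is at least $1/2$. Under independence $\mathrm E\sin X=0$, and the two expectations differ by at most $2\Delta$. ∎

**Lemma 6.** Let $\mathcal P\subset\mathcal X$ have pairwise distances at least $h$. Let $v:\mathcal X\to[1/3,2/3]$ be $\alpha$-Hölder with constant $L/2$. Let $g_1,g_2:\mathcal P\to[0,\rho]$ satisfy $\min\{g_1,g_2\}=0$, where $\rho\le\min\{1/12,Lh^\alpha/4\}$. Then some admissible pair of arms has value function $v$ and satisfies $\pi_f=v-g_f$ on $\mathcal P$.

*Proof.* Let

$$
\pi_f(x)=v(x)-\sum_{x'\in\mathcal P}g_f(x')\big(1-2\|x-x'\|/h\big)^+ .
$$

At each $x$ at most one point $x'$ contributes, so $\max\{\pi_1,\pi_2\}=v$. The sum takes values in $[0,\rho]$ and is Lipschitz with constant $2\rho/h$. It is therefore $\alpha$-Hölder with constant $2\rho h^{-\alpha}\le L/2$. ∎

### B. The Cost of Deciding Whom to Call

We construct a ladder of value functions whose consecutive rungs must produce similar transcripts. We then show that accurate calling decisions distinguish the rungs. All costs are zero in this subsection.

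Define

$$
k=\lceil2\log_2T\rceil+1,\qquad I=\lceil2\sqrt k\log T\rceil,\qquad \epsilon=\frac{T^{-\gamma}}{k^3},\qquad \kappa=\left\lceil\frac1{4\delta}\right\rceil,
$$

$$
m=\big\lfloor(\kappa\epsilon)^{-1/(\alpha+D/2)}\big\rfloor,\qquad N=m^D,\qquad h=T^{-1/(2\alpha+D)} .
$$

By (3), $N$ grows at least as a power of $T$, and $mh\to0$. Moreover,

$$
\kappa\epsilon\sqrt N\le m^{-\alpha},\qquad \kappa\epsilon\sqrt N=\Theta\big((\kappa\epsilon)^{2\gamma}\big). \tag{4}
$$

Divide $\mathcal X$ into $N$ *blocks* of edge length $1/m$. In the central cube of edge length $1/(2m)$ of each block, place the same grid of spacing $h$. The set $\mathcal P$ of all grid points has size $\Theta(T^{1-2\gamma})$. Each point arrives $\lfloor T/|\mathcal P|\rfloor=O(T^{2\gamma})$ times, so each block has at least $T/(2N)$ arrivals.

A *height vector* assigns an integer $V_x$ to each $x\in\mathcal P$. Heights in one block differ by at most one, and $|V_x|\le\kappa\lceil\sqrt N\rceil/I+2$.

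We have $\epsilon=o(h^\alpha)$, and $\epsilon|V_x|=o(m^{-\alpha})$ by (4). For large $T$, the function $1/2+\epsilon V_x$ is therefore $\alpha$-Hölder on $\mathcal P$ with constant $L/2$. We extend it to $\mathcal X$ as

$$
\min_{x'\in\mathcal P}\Big\{\tfrac12+\epsilon V_{x'}+\tfrac L2\|x-x'\|^\alpha\Big\},
$$

clip the result to $[1/3,2/3]$, and call it $v^V$.

A *rung* is a vector $w\in\mathbb Z^N$ with $|w_c|\le\kappa\lceil\sqrt N\rceil$. It defines a law $\nu_w$ on height vectors as follows. Write $w_c=qI+s$ with $0\le s<I$. Independently, each point of block $c$ has height $q$ with probability $(1-p)^s$, and height $q+1$ otherwise, where

$$
p=2\binom{2k}{k}4^{-k}\ge k^{-1/2}.
$$

We call the points of height $q$ *lagging*. Note that $|V_x-w_c/I|\le1$.

Let $Q_w$ be the law of the transcript when $V\sim\nu_w$ and learner 2 has a single arm with mean $v^V$.

**Lemma 7.** Let the algorithm have leakage at most $\delta$, and let $T$ be large. For every rung $w$ there is a law $Q_w^\circ$ such that

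$$
\mathrm{TV}(Q^\circ_w,Q_{w'})\le\delta+2/T
$$

for all rungs $w'$ with $w'-w\in\{0,1\}^N$.

*Proof.* Let $U$ be half the sum of $2k$ independent uniform signs. Then $\mathrm P(U=0\mid U\text{ even})=p$. Draw $V\sim\nu_w$, and give learner 2 two arms whose means at $x\in\mathcal P$ are

$$
\tfrac12+\epsilon V_x\qquad\text{and}\qquad\tfrac12+\epsilon\,(V_x+1-U_x^2). \tag{5}
$$

Let $Q_w^\circ$ be the law of the transcript when the $U_x$ are independent copies of $U$ conditioned to be odd. This law does not depend on $w'$. We move from it to $Q_{w'}$ in three steps.

*First step.* At the lagging points of the blocks with $w'_c=w_c+1$, condition $U_x$ to be even instead. The algorithm depends on the means only through the table that holds a reward for each arm in each slot. Given $V$, the parts of this table belonging to different points are independent.

Each point has $O(T^{2\gamma})$ arrivals, and $T^{2\gamma}(k^2\epsilon)^2\to0$. By Appendix A, the law of each part changes by at most $2^{1-k}\le T^{-2}$. The law of the transcript thus changes by at most $1/T$.

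*Second step.* The larger mean in (5) is $1/2+\epsilon V'_x$, where $V'_x=V_x+\mathrm I(U_x=0)$ is again a height vector. The two means differ by at most $k^2\epsilon=o(h^\alpha)$. By Lemma 6, they extend to an admissible pair of arms with value function $v^{V'}$. Replace this pair by the single arm $v^{V'}$. By Definition 1, the law of the transcript changes by at most $\delta$.

*Third step.* In a block with $w'_c=w_c+1$, the heights $V'_x$ are independent. Each equals $q$ with probability $(1-p)^{s+1}$, and $q+1$ otherwise. If $s+1<I$, this is the law prescribed by $w'$. If $s+1=I$, it differs from that law by $(1-p)^I\le T^{-2}$ per point. The other blocks are unchanged. Hence the law of $V'$ is within $1/T$ of $\nu_{w'}$. ∎

**Theorem 2.** Under (3), $R^{\rm pool}(T,\delta)=\Omega\big(T^{1-2\gamma^2}\delta^{-2\gamma}/\log^4T\big)$.

*Proof.* Suppose that, along some sequence of horizons, algorithms with leakage at most $\delta$ have regret of smaller order.

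Let $n$ be the largest even integer not exceeding $N/\log T$. For each block $c$, draw $n$ independent fair bits. Let $u_c$ be their sum minus $n/2$, let $z_c$ be the first bit, and let $\zeta_c=2z_c-1$. With clipping to $\pm\lceil\sqrt N\rceil$, define the rungs

$$
w=\kappa\,\mathrm{clip}(u-z),\qquad w'=\kappa\,\mathrm{clip}(u).
$$

Generate the transcript from $Q_{w'}$.

*Secrecy makes the transcript nearly independent of $\zeta$.* The rung $w$ is independent of $\zeta$, and $w'-w\in\{0,\kappa\}^N$. Lemma 7 also applies to two equal rungs. Applying it $2\kappa-1$ times therefore gives

$$
\mathrm{TV}(Q^\circ_w,Q_{w'})\le(2\kappa-1)(\delta+2/T)\le\max\{\bar\delta,3/4\}+o(1). \tag{6}
$$

A transcript drawn from $Q_w^\circ$ is independent of $\zeta$. So (6) bounds the distance $\Delta$ in Lemma 5.

*Small regret makes the transcript reveal $\zeta$.* Let $\sigma_c=1$ if learner 1 calls learner 2 on at least half of the arrivals in block $c$, and let $\sigma_c=-1$ otherwise. Let $W=\{c:\sigma_cu_c<0\}$.

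Let $\mathcal L\ge0$ be the sum, over all arrivals, of the best value minus the value of the called learner. No learner delivers more than it earns, so $\mathrm E\mathcal L$ is at most the worst-case regret.

By Hoeffding's inequality, no $u_c$ is clipped with probability at least $1-2/T$. On that event, at least half of the arrivals in a block $c\in W$ lose at least $\epsilon(\kappa|u_c|/I-1)$ each. Hence

$$
\sum_{c\in W}|u_c|\le\frac{IN}{\kappa}\Big(1+\frac{4\mathcal L}{\epsilon T}\Big). \tag{7}
$$

By (4),

$$
\frac{\kappa\epsilon T\sqrt n}{I}=\Theta\big(T^{1-2\gamma^2}\delta^{-2\gamma}(\log T)^{-2-6\gamma}\big).
$$

Since $6\gamma\le2$, our assumption gives $\mathrm E\mathcal L=o(\kappa\epsilon T\sqrt n/I)$. Also $I=o(\sqrt n)$. By Markov's inequality, the right side of (7) is $o(N\sqrt n)$ in probability.

The $|u_c|$ are independent, with mean $(1+o(1))\sqrt{n/(2\pi)}$ and variance at most $n$. So, with probability tending to one,

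$$
\sum_cu_c\sigma_c=\sum_c|u_c|-2\sum_{c\in W}|u_c|\ge\frac{N\sqrt n}{4}.
$$

Given $u$ and the transcript, the $\zeta_c$ are independent with means $\beta_c=2u_c/n$. Thus $Z\ge\frac12\sqrt{N/n}\ge\frac12\sqrt{\log T}$ with probability tending to one. Claim 1 of Lemma 5 gives $\Delta\to1$, which contradicts (6). ∎

### C. The Cost of Delivering Rewards Directly

**Theorem 3.** Under (3), $R^{\rm dir}(T,\delta)=\Omega\big(\min\{T,\ T^{1/(4\gamma)}\delta^{-D/(2\alpha)}\}\big)$.

*Proof.* Suppose that, along some sequence of horizons, algorithms with leakage at most $\delta$ have regret $R$ of smaller order. Passing to a subsequence, we may assume that $\delta$ is bounded away from zero or tends to zero.

Let $\omega\to\infty$, with $\omega\le\log T$, and define

$$
a=\frac{\omega\delta}{\sqrt T},\qquad m=\big\lfloor\min\{T^{1/D},(\omega a)^{-1/\alpha}\}\big\rfloor,\qquad N=m^D,\qquad n=\lfloor T/N\rfloor .
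$$

Then $N\sqrt n$ is at least a constant times $\omega^{-D/\alpha}$ times the claimed bound. We let $\omega$ grow so slowly that $R=o(N\sqrt n)$, and also that $\omega\delta\to0$ if $\delta\to0$. Note that $na^2\to0$ and $T/2\le Nn\le T$.

*The instance.* Each of $N$ grid points of spacing $1/m$ arrives $n$ times. Calling learner 2 is free, and every other choice costs $1$.

For each point $c$, draw a uniform sign $\zeta_c$ and a uniform arm $f_c\in\{1,2\}$. If $\zeta_c=1$, both arms of learner 2 have mean $1/2$ at $c$. If $\zeta_c=-1$, the mean of arm $f_c$ is lowered to $(1-a)/2$.

Since $a=o(m^{-\alpha})$, Lemma 6 extends these means to an admissible pair with value function identically $1/2$. A single arm with constant mean $1/2$ has the same value function, and its transcript is independent of $\zeta$. Hence Lemma 5 applies with $\Delta\le\delta$.

Let $r_t$ and $y_t$ be the rewards observed and delivered by learner 2. If it is not called, let $y_t=0$, and let $r_t$ be a reward of arm 1 that no learner sees. With sums over the arrivals of point $c$, define

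$$
S_c=\sum_t(2r_t-1),\qquad W_c=\sum_t(r_t-y_t)\ge0,\qquad \sigma_c=\mathrm{sign}\sum_t(2y_t-1),
$$

where $\mathrm{sign}\,0=1$. Then $\sigma_c$ is the sign of $S_c-2W_c$. The benchmark earns $1/2$ per arrival, $\mathrm Er_t\le1/2$, and the other choices have net reward at most zero. Therefore

$$
S_c\sigma_c\ge|S_c|-4W_c,\qquad \mathrm E\sum_cW_c\le R. \tag{8}
$$

*The posterior.* Let $\mathcal H$ contain the whole history, including the selected arms and all the $r_t$. The likelihood factors over the points, so the $\zeta_c$ are independent given $\mathcal H$. Their means are

$$
\beta_c=\frac{1-\Gamma_c}{1+\Gamma_c},\qquad \Gamma_c=\frac{\Gamma_{c,1}+\Gamma_{c,2}}2,\qquad \Gamma_{c,f}=\prod_t\big(1-a(2r_t-1)\big),
$$

where the product is over the arrivals of $c$ in which arm $f$ is selected.

Let $\mathrm E^c$ denote expectation given $\zeta_c=1$. Under this law, the partial products of $\Gamma_{c,f}$ form a martingale with mean one and variance at most $(1+a^2)^n-1\le2na^2$.

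Let $S_{c,f}$ be the part of $S_c$ that comes from arm $f$. Then $\Gamma_{c,f}-1+aS_{c,f}$ is a sum of at most $n$ martingale differences. Each is $\pm a$ times a partial product minus one, so the sum has second moment at most $2n^2a^4$.

On $\mathcal H$, the unconditional law has density $(1+\Gamma_c)/2$ with respect to the law given $\zeta_c=1$. It follows that

$$
\mathrm E\Big|\beta_c-\frac{aS_c}4\Big|\le\frac12\mathrm E^c\Big|\Gamma_c-1+\frac{aS_c}2\Big|+\frac a8\,\mathrm E^c\big|S_c(\Gamma_c-1)\big|\le na^2, \tag{9}
$$

$$
\mathrm E\beta_c^2\le\tfrac12\,\mathrm E^c(\Gamma_c-1)^2\le na^2. \tag{10}
$$

*The contradiction.* Generate each $r_t$ by comparing a fresh uniform variable with the mean of the selected arm. Let $S_c^0$ be the analogue of $S_c$ obtained by comparing the same variables with $1/2$. The $S_c^0$ are independent sums of $n$ uniform signs. Thus $\mathrm E|S_c^0|\ge\sqrt{n/2}$ by Khintchine's inequality, and $\mathrm E|S_c-S_c^0|\le na$. Combining this with (8) and (9) gives

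$$
Z\ge a\sqrt{Nn}\,\Big(\frac1{4N\sqrt n}\sum_c|S_c^0|-\mathcal E\Big),
$$

where $\mathcal E\ge0$ and

$$
\mathrm E\,\mathcal E\le\frac{R}{N\sqrt n}+\frac54a\sqrt n\to0 .
$$

Hence $Z\ge\omega\delta/12$ with probability tending to one, and $\mathrm EZ\ge\omega\delta/12$ for large $T$.

If $\delta$ is bounded away from zero, claim 1 of Lemma 5 gives $\Delta\to1$, which contradicts $\Delta\le\bar\delta$. If $\delta\to0$, claim 2 and (10) give

$$
2\delta\ge\frac{\omega\delta}{24}-8\omega^2\delta^2 .
$$

This is false for large $T$, because $\omega\to\infty$ and $\omega\delta\to0$. ∎

**Corollary 1.** Under (3),

$$
R^{\rm pool}(T,\delta)=\tilde\Theta\big(T^{1-2\gamma^2}\delta^{-2\gamma}\big),
$$

$$
R^{\rm dir}(T,\delta)=\tilde\Theta\Big(\min\big\{T,\ T^{1-2\gamma^2}\delta^{-2\gamma}+T^{1/(4\gamma)}\delta^{-D/(2\alpha)}\big\}\Big).
$$

If $2\alpha\le D$, then $R^{\rm dir}(T,\delta)=\Theta(T)$.

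*Proof.* Combine Theorems 1–3 with $R^{\rm dir}\ge R^{\rm pool}$. An algorithm that calls nobody else and delivers nothing has zero leakage and regret $O(T)$. Finally, $1/(4\gamma)\ge1$ exactly when $2\alpha\le D$. ∎

## VI. Discussion

### A. What the Lower Bounds Rule Out

Both proofs apply Definition 1 only to a pair of arms and a single arm with the same value function. The bounds therefore hold even if the only secret is whether a second arm exists. They also use only callers who follow the algorithm.

The proofs place no restriction on how observed rewards are turned into decisions. They thus cover unlimited communication, shared randomness, and a trusted coordinator who sees every observation. The test in Theorem 2 uses only the calling decisions, so hiding the rewards from the caller does not avoid that bound.

Since $\gamma\le1/3$, we have $1/(1+\gamma)<1-2\gamma^2$. By Theorem 2, every algorithm with the regret bound of [1] has leakage tending to one. This does not contradict [1], whose privacy constraint concerns explicit disclosure. It shows that those algorithms cannot be made secret in the sense of Definition 1 without a worse exponent.

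### B. Comparison of Pooled and Direct Delivery

Fix $\delta<1$. With pooled delivery the regret is sublinear in every dimension. With direct delivery it is linear whenever $D\ge2$. For $D=1$, comparing $1/(4\gamma)$ with $1-2\gamma^2$ gives three regimes:

| Smoothness | Exponent under direct delivery |
|---|---|
| $\alpha\le1/2$ | $1$ |
| $1/2<\alpha<(1+\sqrt5)/4$ | $\frac12+\frac1{4\alpha}$ |
| $(1+\sqrt5)/4\le\alpha\le1$ | $1-\frac{2\alpha^2}{(2\alpha+1)^2}$ |

Storage improves the exponent in the first two regimes and leaves it unchanged in the third.

## VII. Conclusion

We have determined, up to logarithmic factors, the minimax regret of cooperative contextual bandits whose learners reveal nothing about their arms beyond their value functions. Secrecy changes the time order of the regret in every dimension. Without storage, it rules out sublinear regret in dimension two and above.

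Our results concern binary rewards with means bounded away from zero and one, and worst-case context arrivals. Whether the exponent $1-2\gamma^2$ is also necessary for uniformly distributed contexts remains open. So do the rates for smoothness $\alpha>1$, where the value function can be less smooth than the arms.

## Appendix A. A Bound on Two Bernoulli Mixtures

Let $U$ be half the sum of $2k$ independent uniform signs. Let $\mu\in[1/4,3/4]$ and $\rho=k^2\epsilon$, and suppose that $n\ge1$ and $22n\rho^2\le1$. Given $U$, draw $n$ independent Bernoulli variables with mean $\mu+\theta$, where $\theta=\epsilon(1-U^2)$. Then their joint laws given that $U$ is even and given that $U$ is odd are within total variation distance $2^{1-k}$.

*Proof.* Fixing the parity of $U$ is the same as fixing the product of the signs. Given that product, any $2k-1$ of the signs are independent and uniform. Hence $\mathrm E\theta^j$ is the same under both parities for $j<k$. For $j\ge k$, the two moments differ by at most $2\rho^j$.

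Under independent Bernoulli$(\mu)$ variables $r_t$, let $\chi_t=(r_t-\mu)/(\mu(1-\mu))$. The products of the $\chi_t$ over distinct index sets are orthogonal, and $\mathrm E\chi_t^2\le16/3$. Each mixture has density $\mathrm E_\theta\prod_t(1+\theta\chi_t)$ with respect to this law. The squared $L^2$ distance between the two densities is therefore at most

$$
\sum_{j\ge k}\binom nj\,4\rho^{2j}\Big(\frac{16}3\Big)^j\le4\sum_{j\ge k}4^{-j}\le4^{2-k}.
$$

The total variation distance is at most half of the $L^2$ distance. ∎
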